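# Cross-Validation Drives the Gaussian SVM to the Flat Limit on Halfspace Data

Claude

*Autonomous unpublished manuscript*

## Abstract

In the bilevel model for tuning the hyperparameters $(C,\gamma)$ of a Gaussian-kernel support vector machine (SVM), the boundary $\gamma=0$ is regarded as irrelevant, because it gives a constant classifier. We show that on very simple data all good solutions converge to this boundary. Draw $N$ points from a density bounded above and below on a cube of fixed dimension $d\ge3$, and label them without noise by the sign of one coordinate. For fixed $k$, the optimal $k$-fold validation hinge loss is then $O(1/N)$ in probability. If $\gamma$ is kept above any sufficiently small positive constant, with $C$ unrestricted, the optimal loss becomes $(\log N)^{d-1+o(1)}/N$. Moreover, with probability tending to one, every pair within a constant factor of the optimum has $\gamma\le\exp(-c(\log N)^{(d-2)/(d-1)})$ and $C/N^2\to\infty$. The lower bound rests on a moment inequality for sparse signed measures on random points.

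**Keywords:** support vector classification, hyperparameter optimization, bilevel optimization, Gaussian kernel, flat limit, lower bounds

## 1 Introduction

An SVM with kernel $\exp(-\gamma\|x-x'\|^2)$ has two hyperparameters, the penalty $C$ and the kernel parameter $\gamma$. Choosing them by cross-validation is a bilevel program with one training problem per split. Kunapuli et al. (2008) and Li et al. (2022) developed this viewpoint for the linear kernel. Coniglio et al. (2023) extended it to the Gaussian kernel. They minimize the validation hinge loss over the whole quadrant $C,\gamma\ge0$, pass to a program with equilibrium constraints, and study its qualification conditions and its Scholtes relaxation.

Their analysis leaves open where in the quadrant the solutions lie. Their Remark 4 argues that global solutions have $\gamma>0$ on realistic data, and their Corollary 31 and Theorem 32 assume that the iterates converge. A natural way to strengthen this theory would be to confine $(C,\gamma)$ to a fixed compact subset of $(0,\infty)^2$ and prove that little is lost. We show that this can lose an unbounded factor.

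The *flat limit* $\gamma\to0$ is well understood for a fixed sample. Keerthi and Lin (2003) showed that it gives the linear SVM when $C\gamma$ is held constant. Lippert and Rifkin (2006) and Barthelmé et al. (2023) obtained polynomial models under other scalings. These results identify the limit, but they do not say when cross-validation must approach it.

The closest result in that direction is due to Pramanick and Karvonen (2026). They study univariate Gaussian process interpolation of a bandlimited function, and prove that maximum likelihood and leave-one-out estimation select $\gamma=O(1/\log N)$. We treat multivariate classification with two hyperparameters. Our decay is faster than every power of $\log N$, and we also determine the cost of preventing it.

Our data model is the single-interface stripe model of Paccolat et al. (2020), whose heuristic learning curves concern kernels with a cusp and exclude the Gaussian. Rigorous rates for the Gaussian SVM, such as those of Steinwart and Scovel (2007), are upper bounds. We know of no earlier lower bound in this model that separates it from the linear SVM.

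### 1.1 Aim and scope of the paper

We address the following question:

> *How much validation loss is incurred by keeping $\gamma$ away from zero, even if the restricted bilevel problem is solved globally?*

We answer it for noise-free halfspace data in fixed dimension $d\ge3$, with the hinge loss at the upper level, as $N\to\infty$. The answer is governed by

$$p(\gamma):=\frac{\log N}{\log\big(\log N/\min\{\gamma,1\}\big)}.$$

Informally, the trained SVM can bend its decision surface like a polynomial of degree $p(\gamma)$ at negligible cost. This gives it about $p(\gamma)^{d-1}$ useless degrees of freedom. We prove that no choice of $C$ avoids paying for them.

### 1.2 Main contributions of the paper

In this model, we prove the following.

1. With probability tending to one, the validation loss is at least $c\,p(\gamma)^{d-1}/N$ simultaneously for all $C\ge0$ and all $\gamma\ge\exp(-c(\log N)^{(d-2)/(d-1)})$ (Theorem 6).
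2. For $\gamma$ between $1/N$ and a small constant, an explicit $C$ attains the rate $p(\gamma)^{d-1}/N$ up to a power of $\log(2+p(\gamma))$ (Theorem 7).
3. The unrestricted optimal value is $O(1/N)$ in probability, and all nearly optimal pairs tend to $(C,\gamma)=(\infty,0)$ at explicit rates (Corollary 9).
4. A deterministic sequence of values $\gamma\ge1/N$, paired with a suitable deterministic $C$, achieves loss $O(1/N)$ if and only if it decays polynomially in $N$ (Corollary 11).

### 1.3 Structure of the paper

Section 2 states the problem. Sections 3 and 4 give the lower and upper bounds, and Section 5 applies them to the bilevel program. Section 6 lists open questions. Most proofs are in the appendices.

## 2 Mathematical Formulation of the Problem

Put $D:=d-1$, $Z:=[-1,1]^D$, $\ell:=\log N$ and $\beta:=\min\{\gamma,1\}$. Points are written $x=(z,s)\in Z\times[-1,1]$. The kernel $\kappa_\gamma(x,x'):=e^{-\gamma\|x-x'\|^2}$ has reproducing kernel Hilbert space $H_\gamma$, with norm $\|\cdot\|_\gamma$.

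### 2.1 SVM training problem and k-fold cross validation

The sample is divided into $k\ge2$ fixed folds of size $N/k$. Each split uses one fold for validation and the others for training. Its training problem is

$$\min_{w\in H_\gamma,\ b\in\mathbb R}\ \tfrac12\|w\|_\gamma^2+C\sum_i\xi_i,\qquad \xi_i:=\big(1-y_if(x_i)\big)_+,\quad f:=w+b. \tag{1}$$

With $Q(\gamma)_{ij}:=y_iy_j\kappa_\gamma(x_i,x_j)$, the dual is

$$\min\Big\{\Phi_\gamma(\alpha):=\tfrac12\alpha^\top Q(\gamma)\alpha-\sum_i\alpha_i\ :\ 0\le\alpha_i\le C,\ \sum_i\alpha_iy_i=0\Big\}.$$

For $C,\gamma>0$ and distinct points, the dual solution $\alpha$ is unique and $w=\sum_i\alpha_iy_i\kappa_\gamma(x_i,\cdot)$. We put $R:=\|w\|_\gamma$. A feasible $\alpha$ and a bias $b$ are optimal exactly when

$$\alpha_i>0\Rightarrow y_if(x_i)\le1,\qquad \alpha_i<C\Rightarrow y_if(x_i)\ge1. \tag{2}$$

### 2.2 Bilevel optimization problem

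Let $f^{(i)}$ solve (1) for split $i$. Problem (3) of Coniglio et al. (2023) is

$$\inf_{C,\gamma\ge0}F(C,\gamma),\qquad F(C,\gamma):=\frac1N\sum_{i=1}^k\ \sum_{(x,y)\in\text{fold }i}\big(1-yf^{(i)}(x)\big)_+. \tag{BHO}$$

When the optimal bias is not unique, $F$ uses the one most favourable to the upper level. Our lower bounds therefore hold for every way of choosing an optimal bias.

**Basic Settings.** The integers $d\ge3$ and $k\ge2$ are fixed. The points are independent, with a density $\rho$ on $[-1,1]^d$ satisfying $0<\rho_-\le\rho\le\rho_+$. The label of $(z,s)$ is $y=\operatorname{sign}s$.

These settings hold throughout, and $N$ is always sufficiently large. Positive constants $c,K$ depend only on $d,k,\rho_\pm$ and may change from line to line. We write $A\preceq A'$ for $A\le\ell^KA'$. *With high probability* (w.h.p.) means on an event that does not depend on $(C,\gamma)$ and whose probability tends to one. The function $p=p(\gamma)$ is nondecreasing, and $\frac12\le p\le\ell/\log\ell$ for $\gamma\ge1/N$.

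We use the comparison function $h_0(x):=e^d s\,e^{-\beta\|x\|^2}$. It satisfies $yh_0(x)\ge|s|$ on the cube.

**Proposition 1.** *Let $C,\gamma>0$, and let the training points be distinct and carry both labels.*

(i) *We have $\alpha\ne0$, $R^2\le\|\alpha\|_1$ and $\sum_i\alpha_i|s_i|\le R\|h_0\|_\gamma$. Moreover, $\|h_0\|_\gamma\le e^d(\gamma/\beta)^{d/4}\beta^{-1/2}$.*

(ii) *If $h\in H_\gamma$ and $y_ih(x_i)\ge1$ for all $i$, then $R^2\le\|\alpha\|_1\le\|h\|_\gamma^2$.*

(iii) *If $n_+$ labels are positive, the optimal biases form the interval between the $n_+$-th and $(n_++1)$-th smallest of the numbers $y_i-w(x_i)$.*

(iv) *Let $g(z):=f(z,0)$. For each integer $q\ge1$ there is a polynomial $\tilde g$ of degree at most $2q$ with $|g-\tilde g|\le\|\alpha\|_1(4ed\gamma/q)^q$ on $Z$.*

W.h.p. the training points are distinct, carry both labels, and satisfy $|s_i|\ge1/(N\ell)$. Part (ii) with $h=N\ell h_0$ then gives, for all $C,\gamma>0$,

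$$R^2\le\|\alpha\|_1\le KN^2\ell^2(\gamma/\beta)^{d/2}/\beta. \tag{3}$$

Finally, since $y_is_i=|s_i|$, we have

$$\partial_sf(x)=2\gamma\sum_i\alpha_i|s_i|\,\kappa_\gamma(x_i,x)-2\gamma s\,w(x). \tag{4}$$

The sum in (4) has no cancellation. Both of our bounds use this fact.

## 3 Lower Bound

In this section we use only the first split. Put $\sigma:=N^{-2/3}$. For a trained $f$ and a fresh point $(x,y)$, define

$$U:=\Pr\big(yf(x)\le\tfrac12\big),\qquad V:=\Pr\big(|s|\le\sigma,\ yf(x)\le1\big).$$

Let $S:=\{i:\alpha_i>0,\ |s_i|\le\sigma\}$ index the support vectors near the interface. We first show that a small $U$ confines them to a much thinner slab.

**Proposition 2.** *There is a constant $B\ge1$ such that, w.h.p., the following holds for all $C>0$, all $\gamma\in[1/N,\ell^7]$ and all optimal biases. We have $V\le KU$. If also $U\le\ell^D/N$, then $\sqrt\gamma R\succeq N$, and $|s_i|\le\ell^B/N$ for all $i\in S$.*

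The set $S$ depends on the data in a complicated way. The next result applies to all subsets at once.

**Proposition 3.** *Let $z_1,\dots,z_T$ be independent points of $Z$ with densities at most $\rho_+/\rho_-$. With probability tending to one as $T\to\infty$, every $\mu\in\mathbb R^T$ with exactly $J\ge1$ nonzero entries satisfies*

$$\max_{|\nu|\le KJ^{1/D}}\Big|\sum_i\mu_iz_i^\nu\Big|\ \ge\ T^{-KJ^{1/D}}\|\mu\|_1,$$

*where $\nu$ ranges over multi-indices.*

When $U$ is small, the signed dual weights on $S$ nearly annihilate all polynomials of degree at most $p/3$. Proposition 3 then forces $S$ to be large.

**Proposition 4.** *There is $c_1\in(0,1]$ such that, w.h.p., for all $C>0$, all $\gamma\in[1/N,\ell^7]$ and all optimal biases, $U\le\ell^D/N$ implies $|S|\ge c_1p^D$.*

Narrow kernels and the boundary of the quadrant need separate arguments.

**Proposition 5.** *W.h.p. the following statements hold.*

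(i) *If $C>0$ and $\ell^7\le\gamma\le N^{3/4}$, then $U\ge c\,\ell^D/N$ for every optimal bias.*

(ii) *If $\gamma\ge N^{3/4}$ or $C\gamma=0$, then $F(C,\gamma)\ge c$.*

We can now prove the lower bound.

**Theorem 6.** *Under the Basic Settings, there are constants $c,c_0>0$ with the following properties.*

(i) *There is an event $\mathcal E$ with $\Pr(\mathcal E)\to1$ such that, for each deterministic $C\ge0$ and $\gamma\ge1/N$,*

$$\Pr\big(\mathcal E\cap\{F(C,\gamma)<c\,p(\gamma)^{D}/N\}\big)\le3\exp\big(-c\,p(\gamma)^D\big).$$

(ii) *Let $\underline\gamma_N:=\exp(-c_0\ell^{1-1/D})$. W.h.p.,*

$$F(C,\gamma)\ \ge\ \frac{c\,p(\gamma)^D}{N}\ >\ \frac{\ell}{N}\qquad\text{for all } C\ge0 \text{ and all }\gamma\ge\underline\gamma_N.$$

**Proof.** By Proposition 5(ii), it suffices to treat $C>0$ and $\gamma\le N^{3/4}$. Let $P_\sigma:=\Pr(|s|\le\sigma)$, and let $m$ be the number of training points in the slab $|s|\le\sigma$. Let $\mathcal E$ be the event that $m\le2NP_\sigma$ and that (3) and the conclusions of Propositions 2, 4 and 5 hold.

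Fix $(C,\gamma)$. Put $j:=c_1p^D$ and $u:=c_2p^D/N$, where $c_2$ is a small constant.

*Step 1: $U$ is unlikely to be below $u$.* For $\gamma\ge\ell^7$, Proposition 5(i) gives $U\ge u$ on $\mathcal E$. So let $\gamma\le\ell^7$.

The level sets of the nonconstant analytic function $w$ are null, so $U$ is continuous in $b$. Take the smallest optimal bias that minimizes $U$. On $\mathcal E\cap\{U<u\}$, Propositions 2 and 4 give $|S|\ge j$ and $V\le j/(10N)\le P_\sigma/2$.

Condition on which training points lie in the slab, and on the values of the others. Draw $m$ further points from the law conditioned on the slab. Given the training set, they all satisfy $yf>1$ with probability $(1-V/P_\sigma)^m$. In that case, (2) shows that $\alpha$ extended by zeros is the dual solution for the enlarged sample. All its support vectors in the slab then lie among the first $m$ of $2m$ exchangeable points.

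A set of at least $j$ points lies in a uniformly random half with probability at most $2^{-j}$. Hence

$$\mathbb E\big[\mathbf 1_{\{|S|\ge j\}}(1-V/P_\sigma)^m\big]\le2^{-j}.$$

On $\mathcal E\cap\{U<u\}$ we have $(1-V/P_\sigma)^m\ge e^{-4NV}\ge e^{-0.4j}$. This event therefore has probability at most $e^{-j/4}$.

*Step 2: the validation fold.* Condition on a training set for which $U\ge u$ for every optimal bias. For each sign, let $t_\pm$ be the least $t$ such that $\{y=\pm1,\ yw(x)\le t\}$ has probability at least $u/2$. Call the resulting sets $A_\pm$.

For every optimal bias, $\{yf\le\frac12\}$ contains $A_+$ or $A_-$. By the Chernoff bound, each of these two sets contains at least $Nu/(4k)$ validation points, except with probability $e^{-Nu/(16k)}$.

Thus, outside a subset of $\mathcal E$ of probability at most $3e^{-cp^D}$,

$$\text{every optimal } f \text{ has } yf\le\tfrac12\text{ at } cp^D\text{ or more validation points.} \tag{5}$$

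Each such point has hinge loss at least $\frac12$. This proves (i).

*Step 3: all hyperparameters.* Lemma 12 in Appendix B gives a deterministic set of at most $N^K$ pairs with the following property. Every optimal $f$ is within $\frac14$ of an optimal function for one of these pairs, whose kernel parameter is at least as large.

We have $p(\underline\gamma_N)^D\ge\ell/(2c_0)^D$. For small $c_0$, a union bound therefore shows that (5) holds w.h.p. at all pairs of this set with kernel parameter at least $\underline\gamma_N$. Each point counted in (5) has hinge loss at least $\frac14$ for the nearby $f$. Decreasing $c_0$ if necessary gives $cp^D>\ell$, and (ii) follows. ■

Step 1 is a localized form of the relation between support constraints and violation probability in Campi and Garatti (2021).

## 4 Upper Bound

For small $\gamma$, the exponent $D$ in Theorem 6 cannot be increased.

**Theorem 7.** *Under the Basic Settings, there is a constant $\gamma_*\in(0,1]$ with the following property. For every $\delta>0$ there is $K_\delta$ such that, for all large $N$ and each $\gamma\in[1/N,\gamma_*]$, some deterministic $C$ satisfies*

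$$\Pr\Big(F(C,\gamma)\le K_\delta\,\frac{p^{D}\,\log^{(d+1)/2}(2+p)}{N}\Big)\ge1-\delta.$$

The value of $C$ is given in (13). The proof uses (4) to show that $f$ increases at a controlled rate across the interface. A sampling inequality then bounds the displacement of the decision surface.

## 5 Applications to the Bilevel Problem

We first record that a small loss also requires a large penalty.

**Proposition 8.** *W.h.p., every pair with $\gamma\le1$ and $F(C,\gamma)\le\ell/N$ satisfies $C\gamma\ge cN^2/\ell^{3d}$.*

Below, $O_P(1/N)$ means that $N$ times the quantity is bounded in probability.

**Corollary 9.** *Under the Basic Settings, the optimal value of* (BHO) *is $O_P(1/N)$. W.h.p., every pair whose loss is within a factor $\sqrt{\log N}$ of the optimal value satisfies*

$$0<\gamma<\exp\big(-c_0(\log N)^{\frac{d-2}{d-1}}\big),\qquad C\gamma\ge\frac{cN^2}{(\log N)^{3d}}.$$

*In particular, $C/N^2\to\infty$ uniformly over these pairs, which include all global solutions.*

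**Proof.** Theorem 7 with $\gamma=1/N$, for which $p\le1$, gives the first claim. Hence, w.h.p., the pairs in question have $F\le\ell/N$. Apply Theorem 6(ii) and Proposition 8. ■

**Corollary 10.** *Under the Basic Settings, fix $\gamma_0\in(0,\gamma_*]$ and $\delta>0$. For large $N$, with probability at least $1-\delta$,*

$$c\Big(\frac{\log N}{\log\log N}\Big)^{d-1}\le\ N\inf_{C\ge0,\ \gamma\ge\gamma_0}F(C,\gamma)\ \le K_\delta\Big(\frac{\log N}{\log\log N}\Big)^{d-1}(\log\log N)^{\frac{d+1}2}.$$

*The lower bound holds for every fixed $\gamma_0>0$.*

**Proof.** We have $p(\gamma_0)\sim\ell/\log\ell$. Apply Theorems 6(ii) and 7. ■

**Corollary 11.** *Under the Basic Settings, let $\gamma_N\ge1/N$ be deterministic. There is a deterministic sequence $C_N$ with $F(C_N,\gamma_N)=O_P(1/N)$ if and only if $\gamma_N\le N^{-\varepsilon}$ for some $\varepsilon>0$ and all large $N$.*

**Proof.** The condition says that $p(\gamma_N)$ is bounded. If it holds, apply Theorem 7. Otherwise, apply Theorem 6(i) along a subsequence on which $p(\gamma_N)\to\infty$. ■

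On these data, Remark 4 of Coniglio et al. (2023) is thus correct that $\gamma=0$ is not optimal. It cannot, however, be improved to any positive lower bound on $\gamma$ that is independent of $N$.

The positive definiteness in their Assumptions 2 and 8 degenerates as well. Any principal submatrix of $Q(\gamma)$ of order at least two has least eigenvalue at most $4d\gamma$, which tends to zero at the pairs of Corollary 9.

## 6 Conclusion and Future Work

On noise-free halfspace data in dimension $d\ge3$, nearly optimal solutions of (BHO) leave every compact set. Keeping $\gamma$ above a small constant raises the optimal value from $O_P(1/N)$ to $(\log N)^{d-1+o(1)}/N$.

Several questions remain. Corollary 11 suggests that data-dependent minimizers also have polynomially small $\gamma$, but our union bound gives only the rate in Corollary 9. The same union bound is too weak for $d=2$. We have not decided whether the infimum in (BHO) is attained, and our lower bound does not cover the counting loss.

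## Appendix A. Proofs for Section 2

We use two standard descriptions of the norm; see Steinwart et al. (2006). With the unitary Fourier transform,

$$\|x^\nu e^{-\gamma\|x\|^2}\|_\gamma^2=\frac{\nu!}{(2\gamma)^{|\nu|}},\qquad \|h\|_\gamma^2=\Big(\frac\gamma\pi\Big)^{d/2}\int|\hat h(\omega)|^2e^{\|\omega\|^2/4\gamma}\,d\omega.$$

The norm is multiplicative on tensor products. The second formula gives $\|h\|_\gamma\le(\gamma/\beta)^{d/4}\|h\|_\beta$. Hence, with $0^0=1$,

$$\|x^\nu e^{-\beta\|x\|^2}\|_\gamma\le(\gamma/\beta)^{d/4}(|\nu|/\beta)^{|\nu|/2}. \tag{6}$$

The reproducing property gives

$$|h|\le\|h\|_\gamma,\qquad\|\nabla h\|\le\sqrt{2\gamma}\,\|h\|_\gamma,\qquad|\partial_s^2h|\le\sqrt{12}\,\gamma\|h\|_\gamma. \tag{7}$$

Applying the one-dimensional gradient bound to $h(z,\cdot)$, and then Plancherel's theorem in $z$, gives

$$\int_{\mathbb R^D}\sup_s|\partial_sh(z,s)|^2\,dz\le2\gamma(\pi/\gamma)^{D/2}\|h\|_\gamma^2. \tag{8}$$

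### Proof of Proposition 1

Starting from $\alpha=0$, a small equal increase of two coordinates with opposite labels decreases $\Phi_\gamma$. So $\alpha\ne0$. By (2), $R^2=\sum_i\alpha_iy_if(x_i)\le\|\alpha\|_1$. Moreover, for every $h\in H_\gamma$,

$$\Big|\sum_i\alpha_iy_ih(x_i)\Big|=|\langle w,h\rangle|\le R\|h\|_\gamma. \tag{9}$$

Taking $h=h_0$ and using (6) proves (i). For $h$ as in (ii), we obtain $R^2\le\|\alpha\|_1\le R\|h\|_\gamma$, which proves (ii).

The right derivative of $\sum_i\xi_i$ with respect to $b$ is $\#\{i:y_i-w(x_i)\le b\}-n_+$. This proves (iii).

For (iv), replace each exponential $e^{-t}$ in $g$ by its Taylor polynomial of degree $q-1$. Here $0\le t\le4d\gamma$, and the error is at most $t^q/q!\le(et/q)^q$. □

## Appendix B. Proofs for Section 3

### Proof of Proposition 2

Assume (3), so that $\sqrt\gamma R\preceq N$ and $\|\alpha\|_1\le N^4$. Put $a(z):=\partial_sf(z,0)$. By (4), $a$ is a positive combination of Gaussians centred in $Z$. Together with (7), this gives

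$$0<a\preceq N,\qquad\|\nabla\log a\|\le4\gamma\sqrt D\preceq1\qquad\text{on }Z.$$

Also by (7), for $|s|\le\sigma$,

$$|f(z,s)-g(z)-a(z)s|\le2\gamma R\sigma^2\le\tfrac14.$$

Define $W(z):=\min\{\sigma,(2+|g(z)|)/a(z)\}$. The last estimate has two consequences:

- If $|s|\le\sigma$ and $yf\le1$, then $|s|\le W(z)$.
- If $yg(z)\le0$ and $|s|\le W(z)/8$, then $yf\le-|g|+(2+|g|)/8+\frac14\le\frac12$.

For every $z$, one side of the interface has $yg(z)\le0$. Hence $V\le K\int_ZW\le KU$.

Now suppose that $U\le\ell^D/N$, so that $\int_ZW\preceq1/N$. Given $z_0\in Z$, we have $a\le e\,a(z_0)$ on a subset of $Z$ of measure $\succeq1$. Thus $\min\{\sigma,1/a(z_0)\}\preceq1/N$. Since $N\sigma=N^{1/3}$, it follows that $a\succeq N$ throughout $Z$. By (7), $\sqrt\gamma R\succeq N$.

Next take $q=\lceil\ell^8\rceil$ in Proposition 1(iv), so that $|g-\tilde g|\le1$. Markov's polynomial inequality bounds each partial derivative of $\tilde g$ on $Z$ by $(2q)^2\max_Z|\tilde g|$. Hence $|\tilde g|\ge\frac12\max_Z|\tilde g|$ on a set of measure $\succeq1$. On that set, $W\succeq\min\{\sigma,\max_Z|g|/N\}$. As before, this gives $\max_Z|g|\preceq1$.

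Consequently $\max_ZW\preceq1/N$. By (2), $|s_i|\le W(z_i)$ for all $i\in S$. □

### Proof of Proposition 3

For $j\le T$, let $q=q_j:=\lceil j^{1/D}\rceil$ and $v(z):=(z^\nu)_{\nu\in\{0,\dots,q-1\}^D}$. For large $T$ we have $j\le q^D\le T^2$. For a set $I$ of $j$ indices, let $A_I$ be the matrix with rows $v(z_i)$, $i\in I$. Let $\tau_1\ge\dots\ge\tau_j$ be its singular values.

*Step 1: most singular values are large.* Let $P(z):=u^\top v(z)$ with $\|u\|=1$. A univariate polynomial of degree below $q$ that is bounded by $1$ on $[-1,1]$ is bounded by $(1+\sqrt2)^q$ on the unit circle, by the Bernstein–Walsh inequality. Applying this in each variable and using Parseval's identity gives $\max_Z|P|\ge(1+\sqrt2)^{-Dq}$.

The inequality of Brudnyi and Ganzburg (1973) states that

$$\max_Z|P|\le(4D|Z|/|E|)^{\deg P}\sup_E|P|$$

for every $E\subseteq Z$ of positive measure. Since $\deg P\le Dq$, we obtain $\Pr(|P(z_i)|\le\varepsilon^{Dq})\le K\varepsilon$. Hence $\mathbb E|P(z_i)|^{-1/(2Dq)}\le K$.

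The product $\tau_1\cdots\tau_j$ equals the product of the distances of the rows from the span of the preceding rows. Each distance is at least $|u^\top v(z_i)|$, for a unit vector $u$ that is determined by the preceding rows and orthogonal to them. Successive conditioning gives $\mathbb E(\tau_1\cdots\tau_j)^{-1/(2Dq)}\le K^j$, and so

$$\Pr\big(\tau_1\cdots\tau_j\le T^{-6Dqj}\big)\le K^jT^{-3j}.$$

There are at most $T^j$ sets of size $j$. With probability $1-O(T^{-2})$, none of these events occurs for any $j$ or $I$. Assume this from now on.

Put $r:=\lceil3j/4\rceil$. Since $\tau_1\le T^2$ and $j-r+1>j/4$, we conclude that

$$\tau_r\ge T^{-32Dq}\qquad\text{for every }I. \tag{10}$$

*Step 2: a recursion for the weights.* Relabel so that $|\mu_1|\ge|\mu_2|\ge\cdots$, and set $\mu_i=0$ for all $i>J$. Define

$$\eta:=\max_{|\nu|\le2Dq_J}\Big|\sum_i\mu_iz_i^\nu\Big|.$$

Fix $j\le J$. Put $j':=j+\lceil j/2\rceil$, $A:=A_{\{1,\dots,j\}}$ and $M:=\operatorname{diag}(\mu_1,\dots,\mu_j)$. Let $E_{\rm r}$ and $E_{\rm l}$ be the spans of the first $r$ right and left singular vectors of $A$. On $u\in E_{\rm r}$, impose the linear conditions

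$$MAu\in E_{\rm l},\qquad v(z_i)^\top u=0\quad(j<i<j',\ i\le T).$$

There are at most $(j-r)+\lceil j/2\rceil-1<r$ conditions, so some unit vector $u$ satisfies them. For this vector, $\|A^\top MAu\|\ge\tau_r^2|\mu_j|$.

The matrix $\sum_i\mu_iv(z_i)v(z_i)^\top$ has entries bounded by $\eta$, so its norm is at most $T^2\eta$. It maps $u$ to

$$A^\top MAu+\sum_{i\ge j'}\mu_iv(z_i)v(z_i)^\top u.$$

Therefore $\tau_r^2|\mu_j|\le T^2\eta+T^3|\mu_{j'}|$. By (10),

$$\max\{\eta,|\mu_j|\}\le T^{Kq_j}\max\{\eta,|\mu_{j'}|\}.$$

Iterate from $j=1$ until the index exceeds $J$. The indices grow by a factor of at least $3/2$, so the values $q_j$ used sum to at most $KJ^{1/D}$. Thus $\|\mu\|_1\le T|\mu_1|\le T^{KJ^{1/D}}\eta$. □

For exactly vanishing moments, the dimension count in Step 2 is a classical argument of Cayley–Bacharach type; see Eisenbud et al. (1996). The recursion makes it quantitative for weights of arbitrary relative sizes.

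### Proof of Proposition 4

W.h.p. the number $T$ of training points with $|s_i|\le\ell^B/N$ lies between $c\ell^B$ and $K\ell^B$. Given their indices, their $z$-coordinates satisfy the hypothesis of Proposition 3. We may therefore assume its conclusion. By Proposition 2, these points include all those indexed by $S$.

Propositions 1(i) and 2 give

$$\frac1{\|\alpha\|_1}\sum_{i\notin S}\alpha_i\le\frac{\|h_0\|_\gamma}{\sigma R}\preceq N^{-1/3},\qquad \frac R{\|\alpha\|_1}\le\frac1R\preceq\frac1N.$$

For $i\in S$, put $\mu_i:=\alpha_iy_ie^{-\beta\|x_i\|^2}/\|\alpha\|_1$. Then $\|\mu\|_1\ge e^{-d}/2$.

Apply (9) to $h=z^\nu e^{-\beta\|x\|^2}$ with $|\nu|\le p/3$, and bound the terms outside $S$ using (7). By (6),

$$\Big|\sum_{i\in S}\mu_iz_i^\nu\Big|\preceq N^{-1/3}(\ell/\beta)^{p/6}=N^{-1/6}.$$

By Proposition 3, either $K|S|^{1/D}>p/3$ or $T^{K|S|^{1/D}}\ge N^{1/7}$. In the second case, $|S|^{1/D}\ge c\,\ell/\log\ell\ge cp$. Both cases give the claim. □

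### Proof of Proposition 5

(i) Put $\Delta:=\ell^D/N$ and $I:=\{i:|s_i|\le\Delta\}$. The expected number of pairs in $I$ with $\|z_i-z_j\|<\ell^{-3}$ is at most $K\ell^{2D}\ell^{-3D}$. So w.h.p. there is no such pair, and $|I|\le K\ell^D$. Define

$$h_1:=2\sum_{i\in I}y_i\kappa_\gamma(x_i,\cdot),\qquad h_2(z,s):=4e^de^{-\|z\|^2}\Big(\frac s\Delta e^{-\gamma s^2}+\sqrt\gamma\,s\,e^{-s^2}\Big).$$

At any point, all but at most one of the kernels in $h_1$ are bounded by $e^{-\gamma\ell^{-6}/4}\le N^{-1/4}$. Hence $|h_1|\le3$ everywhere, and $y_ih_1(x_i)\ge1$ for $i\in I$.

On the cube we have $yh_2\ge0$. For $|s|\ge\Delta$ we have $yh_2\ge4$: use the first term when $|s|\le\gamma^{-1/2}$, and the second otherwise. Thus Proposition 1(ii) applies to $h_1+h_2$. The norm formulas of Appendix A give

$$R^2\le K\big(\ell^{2D}+\gamma^{D/2-1}\Delta^{-2}+\gamma^{D/2+3/2}\big).$$

By (8), $D\ge2$ and $\gamma\le N^{3/4}$,

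$$\int_Z\sup_s|\partial_sf|^2\,dz\le K\big(\ell^{2D}+\Delta^{-2}+\gamma^{5/2}\big)\le K\Delta^{-2}.$$

So $\sup_s|\partial_sf|\le K/\Delta$ on at least half of $Z$. For each such $z$, on the side where $yg(z)\le0$, we have $yf\le\frac12$ for $|s|\le\Delta/(2K)$. Therefore $U\ge c\Delta$.

(ii) The balls of radius $N^{-0.35}$ about the training points have total volume $o(1)$, because $d\ge3$. W.h.p. there are at least $cN$ validation points of each label outside them. If $C>0$ and $\gamma\ge N^{3/4}$, then (3) gives, at these points,

$$|w|\le\|\alpha\|_1e^{-\gamma N^{-0.7}}\le\gamma^Ke^{-\gamma^{1/15}}\le\tfrac12.$$

Each of them whose label satisfies $yb\le0$ has loss at least $\frac12$. If $C\gamma=0$, then $f$ is constant, and all points of one label have loss at least $1$. □

**Lemma 12.** *There is a deterministic set $\mathcal N\subset(0,\infty)\times[1/N,N^{3/4}]$ with at most $N^K$ elements such that the following holds on the event used for* (3). *For every $C>0$, every $\gamma\in[1/N,N^{3/4}]$ and every optimal $f$, there are $(C',\gamma')\in\mathcal N$ with $\gamma'\ge\gamma$ and an optimal $f'$ for $(C',\gamma')$ with $|f-f'|\le\frac14$ on the cube.*

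**Proof.** By (3), $\|\alpha\|_1<N^{d+4}$. For $C\ge N^{d+4}$, the upper bounds in the dual are therefore inactive. Hence $\alpha$, and with it the set of optimal biases, is independent of such $C$. We may assume $C\le N^{d+4}$.

Round $(C,\gamma)$ upwards to a point $(C',\gamma')$ of a grid of mesh $\varepsilon\le1$, with dual solution $\alpha'$. Kernel values on the cube are $4d$-Lipschitz in $\gamma$. The vector $(C/C')\alpha'$ is feasible for $C$, and differs from $\alpha'$ by at most $\varepsilon$ in each coordinate. Therefore

$$\Phi_{\gamma'}(\alpha)\le\Phi_\gamma(\alpha)+N^K\varepsilon\le\Phi_\gamma\big(\tfrac C{C'}\alpha'\big)+N^K\varepsilon\le\Phi_{\gamma'}(\alpha')+3N^K\varepsilon.$$

Since $\alpha$ is feasible for $C'$, the optimality of $\alpha'$ gives $(\alpha-\alpha')^\top Q(\gamma')(\alpha-\alpha')\le6N^K\varepsilon$. By (7) and the Lipschitz bound, $|w-w'|\le N^K\sqrt\varepsilon$ on the cube.

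By Proposition 1(iii), the endpoints of the two bias intervals differ by no more than this. A sufficiently large negative power of $N$ serves as $\varepsilon$. ■

## Appendix C. Proofs for Section 4

**Lemma 13.** *Consider a sample of between $N/k$ and $N$ points. Let $0<t\le1$ and $q\ge1$. With probability tending to one as $Nt/q^D\to\infty$, every polynomial $P$ of degree at most $2q$ satisfies $yP(z)\le0$ at $cNt$ or more sample points with $t/2\le|s|\le t$.*

**Proof.** With probability tending to one, the band $t/2\le|s|\le t$ contains at least $cNt$ points. Conditionally on the band, each set $\{yP(z)\le0\}$ has probability at least $\rho_-/(2\rho_+)$. These sets have VC dimension at most $(2q+1)^D$. By Vapnik and Chervonenkis (1971), their empirical frequencies converge uniformly as the ratio of sample size to VC dimension grows. ■

The next lemma is a Marcinkiewicz–Zygmund inequality of a familiar kind; compare Mastroianni and Totik (2000).

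**Lemma 14.** *For $q\ge3$, there is a partition of $Z$ into at most $Kq^D$ boxes $\Theta$ with $\sum_\Theta|\Theta|^{-1}\le Kq^{2D}\log^Dq$, such that every polynomial $P$ of degree at most $2q$ satisfies*

$$\int_ZP^2\le4\sum_\Theta|\Theta|\min_\Theta P^2.$$

**Proof.** Let $m$ be a large constant multiple of $q$. Divide $[-1,1]$ at the points $\cos(\pi i/m)$, and take products of the resulting intervals. The $i$-th interval has length of order $\min\{i,m+1-i\}/m^2$. This gives the bound on $\sum|\Theta|^{-1}$.

The interval containing $t$ has length $\lambda(t)\le K(\sqrt{1-t^2}/m+m^{-2})$. For univariate $P$ of degree at most $2q$,

$$\int_{-1}^1(1-t^2)P'^2\le2q(2q+1)\int_{-1}^1 P^2,\qquad\int_{-1}^1 P'^2\le Kq^4\int_{-1}^1 P^2.$$

The first inequality follows from the Legendre expansion, and the second is due to Hille et al. (1937). Hence $\int\lambda^2P'^2\le\varepsilon^2\int P^2$, where $\varepsilon:=Kq/m<1$. Applying this one variable at a time gives, for each set $I$ of coordinates,

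$$\int_Z\Big(\prod_{j\in I}\lambda(z_j)\,\partial_IP\Big)^2\le\varepsilon^{2|I|}\int_ZP^2,\qquad\partial_I:=\prod_{j\in I}\partial_j.$$

On the unit cube, every smooth $\varphi$ satisfies $\sup|\varphi|\le\sum_I\int|\partial_I\varphi|$. Subtracting the mean and using the Poincaré inequality bounds the oscillation of $\varphi$ by $K\sum_{I\ne\emptyset}\|\partial_I\varphi\|_{L^2}$. Rescaling to each box and summing yields

$$\sum_\Theta|\Theta|(\operatorname{osc}_\Theta P)^2\le K\varepsilon^2\int_ZP^2.$$

On $\Theta$ we have $P^2\le2\min_\Theta P^2+2(\operatorname{osc}_\Theta P)^2$. Choosing $m/q$ so that $K\varepsilon^2\le\frac14$ finishes the proof. ■

We also need a comparison bound. For $\gamma\le1$ and $t>0$, inserting $(h_0/t,0)$ in (1) shows that the optimal solution satisfies

$$\tfrac12R^2+C\sum_i\xi_i\le\frac K{\gamma t^2}+C\,\#\{i:|s_i|<t\}. \tag{11}$$

With probability tending to one as $Nt\to\infty$,

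$$\#\{i:|s_i|<t\}\le KNt. \tag{12}$$

### Proof of Theorem 7

For a large number $\Lambda$, depending on $\delta$, set

$$q:=\lceil11dp\rceil,\qquad\Delta:=\frac{\Lambda q^D\log^{(d+1)/2}q}N,\qquad C:=\frac1{\gamma N\Delta^3}. \tag{13}$$

Fix a split and take its smallest optimal bias. The constants below are independent of $\Lambda$. Every event used has probability tending to one as $\Lambda\to\infty$, uniformly in $\gamma$ and in large $N$.

We have $\|\alpha\|_1\le NC\le N^4$. Also $p/\gamma=(\ell/\gamma)/\log(\ell/\gamma)\ge\sqrt{\ell/\gamma}$. Proposition 1(iv) therefore gives

$$|g-\tilde g|\le N^4(\gamma/\ell)^{q/2}\le N^{4-11d/2}\le\tfrac18.$$

*Step 1: the slope.* By (11) and (12) with $t=\Delta$, and by (7),

$$R\le\frac K{\sqrt\gamma\,\Delta},\qquad\sum_i\xi_i\le KN\Delta,\qquad\|\nabla f\|\le\frac{K_1}\Delta. \tag{14}$$

Apply Lemma 13 to $\tilde g$ with $t=\Delta/(2K_1)$. It gives at least $cN\Delta$ training points with $|s_i|\ge t/2$ and $y_if(x_i)\le\frac18+\frac12$. By (2), these points have $\alpha_i=C$. Hence $\sum_i\alpha_i|s_i|\ge c/(\gamma\Delta)$.

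Since $\kappa_\gamma\ge e^{-4d}$ on the cube, (4) and (14) give $\partial_sf\ge(c-K\sqrt\gamma)/\Delta$. Choose $\gamma_*$ so that the right side is at least $c/(2\Delta)$. Then $yf(z,s)\ge c|s|/(2\Delta)-|g(z)|$ on the cube. For a fresh point, integration in $s$ yields

$$\mathbb E\big(1-yf(x)\big)_+\le K\Delta\int_Z(1+\tilde g^2). \tag{15}$$

*Step 2: the displacement.* For each box of Lemma 14, put

$$t_\Theta:=\frac{\Lambda\log q}{N|\Theta|},\qquad G_\Theta:=\min_\Theta|\tilde g|.$$

We may assume that, for every box, each label and every $t\in[t_\Theta,1]$, at least $cNt|\Theta|$ training points with that label lie in $\Theta\times[-t,t]$. Indeed, it suffices to check the values $t=2^it_\Theta$. The Chernoff bound gives a total failure probability of at most $Kq^D\sum_{i\ge0}q^{-c2^i\Lambda}$.

There are support vectors of both labels, so (2) and (14) give $|f|\le1+2\sqrt dK_1/\Delta$ on the cube. Thus $G_\Theta\le K_2/\Delta$ for a constant $K_2\ge2K_1$. For a given box, put $t:=\Delta G_\Theta/K_2\le1$.

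Suppose that $t\ge t_\Theta$. Then $\tilde g$ has constant sign on $\Theta$. Each point of the opposite label in $\Theta\times[-t,t]$ has $\xi_i\ge G_\Theta/2$. These points contribute at least $cN\Delta|\Theta|G_\Theta^2$ to $\sum_i\xi_i$.

For all other boxes, $G_\Theta\le K_2t_\Theta/\Delta$. By (14), Lemma 14 and (13),

$$\int_Z\tilde g^2\le4\sum_\Theta|\Theta|G_\Theta^2\le K+K\frac{\Lambda^2\log^2q}{(N\Delta)^2}\sum_\Theta\frac1{|\Theta|}\le K.$$

*Step 3: conclusion.* Choose $\Lambda$ so that the events above hold with probability at least $1-\delta/(2k)$. On them, the expectation in (15) is at most $K\Delta$. By Markov's inequality, the mean loss on the validation fold exceeds $2kK\Delta/\delta$ with conditional probability at most $\delta/(2k)$. A union bound over the splits, together with $q\le Kp$, completes the proof. □

## Appendix D. Proofs for Section 5

### Proof of Proposition 8

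By Proposition 5(ii), we may assume $C,\gamma>0$. Consider the first split and take $q=\lceil11d\ell\rceil$. By (3) and Proposition 1(iv), $|g-\tilde g|\le\frac18$ for all $\gamma\le1$.

Put $t:=\ell^d/N$, so that $Nt/q^D\to\infty$. By Lemma 13, w.h.p. at least $c\ell^d$ validation points satisfy $|s|\le t$ and $y\tilde g(z)\le0$, whichever polynomial $\tilde g$ occurs.

If $\sqrt{2\gamma}\,Rt\le\frac38$, then by (7) each of these points has loss at least $\frac12$. This contradicts $F\le\ell/N$. Hence $\gamma R^2\ge1/(15t^2)$.

Now apply (11) and (12) with $Mt$ in place of $t$, where $M$ is a constant. We obtain

$$\frac1{30t^2}\le\frac K{M^2t^2}+KC\gamma NMt.$$

For large $M$, this gives $C\gamma\ge c/(Nt^3)=cN^2/\ell^{3d}$. □

## References

S. Barthelmé, P.-O. Amblard, N. Tremblay, and K. Usevich. Gaussian process regression in the flat limit. *Annals of Statistics*, 51(6), 2023.

Yu. A. Brudnyi and M. I. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Mathematics of the USSR-Izvestiya*, 7, 1973.

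M. C. Campi and S. Garatti. A theory of the risk for optimization with relaxation and its application to support vector machines. *Journal of Machine Learning Research*, 22, 2021.

S. Coniglio, A. Dunn, Q. Li, and A. Zemkoho. Bilevel hyperparameter optimization for nonlinear support vector machines. Preprint, 2023.

D. Eisenbud, M. Green, and J. Harris. Cayley–Bacharach theorems and conjectures. *Bulletin of the American Mathematical Society*, 33, 1996.

E. Hille, G. Szegő, and J. D. Tamarkin. On some generalizations of a theorem of A. Markoff. *Duke Mathematical Journal*, 3, 1937.

S. S. Keerthi and C.-J. Lin. Asymptotic behaviors of support vector machines with Gaussian kernel. *Neural Computation*, 15(7), 2003.

G. Kunapuli, K. P. Bennett, J. Hu, and J.-S. Pang. Classification model selection via bilevel programming. *Optimization Methods & Software*, 23(4), 2008.

Q. Li, Z. Li, and A. Zemkoho. Bilevel hyperparameter optimization for support vector classification: theoretical analysis and a solution method. *Mathematical Methods of Operations Research*, 96(3), 2022.

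R. A. Lippert and R. M. Rifkin. Infinite-$\sigma$ limits for Tikhonov regularization. *Journal of Machine Learning Research*, 7, 2006.

G. Mastroianni and V. Totik. Weighted polynomial inequalities with doubling and $A_\infty$ weights. *Constructive Approximation*, 16, 2000.

J. Paccolat, S. Spigler, and M. Wyart. How isotropic kernels perform on simple invariants. *arXiv:2006.09754*, 2020.

S. Pramanick and T. Karvonen. Lengthscale estimation for the Gaussian kernel and deterministic response functions. *arXiv:2611.13930*, 2026.

I. Steinwart, D. Hush, and C. Scovel. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Transactions on Information Theory*, 52(10), 2006.

I. Steinwart and C. Scovel. Fast rates for support vector machines using Gaussian kernels. *Annals of Statistics*, 35(2), 2007.

V. N. Vapnik and A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 16(2), 1971.
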